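# APPROXIMATE OPTIMAL-RATIO REGION DETECTION WITH GENERAL LOCAL COSTS IN HIGH DIMENSIONS: ONE SURFACE VERSUS TWO

Claude

*Autonomous unpublished manuscript*

## Abstract

*Optimal-ratio region detection (ORD)* asks for the best region bounded by one or two smooth heightfield surfaces in a $d$-D grid of $n$ voxels. The known exact algorithms need a concave normalization and a cost that a minimum cut can express. We drop both requirements. The objective may be any Lipschitz function of a fixed number of averages of bounded local costs, and these costs may depend on curvature and on both surfaces jointly. We fix $d\ge3$, the smoothness parameters and an additive error $\varepsilon$, and we allow the output to exceed the smoothness parameters by one on a small fraction of the pairs of adjacent columns.

For one surface, we give a randomized polynomial-time algorithm in every dimension. For two coupled surfaces, we give a deterministic algorithm with running time $n^{O(1)}2^{O((\log n)^{(d-2)/2})}$, which is polynomial for $d\le4$. For every $d\ge5$, we prove that the exponent $(d-2)/2$ cannot be lowered unless 3SAT formulas of size $s$ can be decided in time $2^{O(s^{1-\delta})}$ for some $\delta>0$. The same classification holds for $(1+\varepsilon)$-approximate minimization of local energies of quadratic growth, where there is no hard smoothness constraint to relax.

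**Keywords:** Optimal-ratio region detection; heightfield surfaces; approximation schemes; dynamic programming; hardness of approximation

## 1. Introduction

This paper concerns the search for a near-optimal region of prescribed shape in a voxel grid $\Gamma=[1..N]^d$ of $n=N^d$ cells. Our starting point is the ORD problem of Wu [19]. It asks for a region $R$, bounded by one or two smooth heightfield surfaces, that maximizes $\beta(R)/g(R)$. The net-cost $\beta(R)$ adds up on-surface and in-region voxel costs, and $g$ is a concave function of the volume $|R|$. Wu solves this problem exactly by probing a convex hull with minimum cuts.

The model comes from the segmentation of layered anatomy in 3-D images and their 4-D time series [13, 19]. Several natural criteria lie outside it. Smoothness is meant to control curvature, but a curvature penalty generally destroys the closure structure behind the minimum cut. So does a cost that judges the two boundaries of a layer together. A normalization that is not concave can favor a region which is not on the hull. We determine how hard the problem is to approximate when all of these are allowed.

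Let $m=d-1\ge2$ and $D=[1..N]^m$. The points of $D$ are *columns*, and the pairs $\{x,x+e_p\}$ are *edges*. A *solution* is a map $S:D\to Z$, where the label set $Z$ is one of the following.

* For a *lower-half region* (one surface), $Z=[1..N]$.
* For a *coupled-surfaces-bounded region* (two surfaces), $Z=\{(z_1,z_2)\in[1..N]^2:\delta^l\le z_2-z_1\le\delta^u\}\neq\emptyset$. The integers $0\le\delta^l\le\delta^u$ are part of the input.

For positive integers $\Delta=(\Delta_1,\dots,\Delta_m)$, a map is *$\Delta$-smooth* if each of its components changes by at most $\Delta_p$ along every edge in direction $p$. A scalar in place of $\Delta$ stands for a constant vector.

The *window* of $x$ is $\{y\in D:\|y-x\|_\infty\le w\}$. A *local cost* $\varphi_x(S)\in[0,1]^t$ is an arbitrary function of $x$ and of the labels in its window. We assume that its values have $O(\log N)$ bits and can be looked up in unit time. Put
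$$\Phi(S)=N^{-m}\sum_{x\in D}\varphi_x(S).$$
After rescaling, the net-cost, the volume and the total squared curvature can all be coordinates of $\Phi$. Throughout, $d,\Delta,w,t$ and $\varepsilon$ are fixed.

An **$\varepsilon$-cover** is a list of solutions with two properties.

1. Each member is $(\Delta+1)$-smooth and exceeds $\Delta$ on at most $\varepsilon N^m$ edges.
2. For every $\Delta$-smooth solution $S$, some member $S'$ satisfies $\|\Phi(S')-\Phi(S)\|_\infty\le\varepsilon$.

A cover approximates every attainable cost vector, including those inside the convex hull. It therefore serves every Lipschitz objective at once.

One might try to cut $D$ into small blocks and optimize them separately. However, neighboring blocks may then choose heights that differ by $\Theta(N)$, and no local correction joins them. The heights must be coordinated at all $\log N$ scales. The price of this coordination turns out to depend on the number of surfaces and on the dimension. Our lower bound is stated under the following hypothesis.

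> **(H)** There is no $\delta>0$ such that a randomized algorithm decides 3SAT formulas of size $s$ in time $2^{O(s^{1-\delta})}$.

The recently announced refutations of the Exponential Time Hypothesis give time $2^{O(s/\sqrt{\log s})}$ (see [11]), which is consistent with (H). We obtain the following bounds for computing an $\varepsilon$-cover.

| | $d=3,4$ | $d\ge5$ |
|---|---|---|
| Two surfaces | polynomial (Theorem 1) | $2^{O((\log n)^{(d-2)/2})}$ (Theorem 1); for $\varepsilon<1/2$ the exponent is optimal under (H) (Theorem 3) |
| One surface | randomized polynomial (Theorem 2) | randomized polynomial (Theorem 2) |

Theorem 4 transfers this classification to multiplicative approximation of energies of quadratic growth. The lower bound uses costs that depend jointly on two widely separated surfaces, so it does not apply to the net-cost of [19]. The dependence of our algorithms on $\varepsilon$ is too large for practical use.

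Earlier exact algorithms for optimal surfaces rely on closure structure or convex pairwise priors [12, 13, 20], and the hull model of [19] goes back to Asano *et al.* [4]. Olsson *et al.* [18] handle curvature by enumerating patches. Baker's shifting method [5] was extended to certain hard constraints by Mezei, Wrochna and Živný [16]. Their schemes use either a label that is always feasible or a strip in which solutions are blended. Here there is no such label, and the strip would be as wide as the domain.

Several of our tools are borrowed. The shifted dissection is Arora's [3]. That Lipschitz functions are nearly affine at most scales is classical [10], and Mao and Rubinstein [14] used the resulting $\sqrt{\log n}$ saving to approximate edit distance. Lemma 1 is a discrete form of Lipschitz truncation [1, 17]; see also [6]. Rounding by a common quantile is standard for ordered labels [7], as is embedding constraint graphs in grids [15]. The contrast between one and two surfaces resembles that between scalar and vectorial variational problems [8]. To our knowledge, the classification above is new, as are the rounding of Section 2.3 and the multiscale reduction of Section 3.

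## 2. Our Algorithms for the Generalized ORD Problems

In this section, constants in error bounds depend only on $d,\Delta,w,t$. Constants in running times may also depend on $\varepsilon$. We assume that $N$ exceeds a suitable constant, since otherwise all solutions can be listed.

Put $B=\Delta_1+\dots+\Delta_m$. Columns outside $D$ may be given labels, at no cost. We extend a solution to $\mathbb Z^m$ by using its value at the nearest point of $D$, which preserves smoothness.

### 2.1. Repairing and gluing surfaces

The *excess* of a map $u$ on an edge $\{x,x+e_p\}$ is
$$\sum_i\max\{0,\ |u_i(x+e_p)-u_i(x)|-\Delta_p\},$$
where $i$ runs over the components. A map of small total excess can be made smooth by changing few labels. Put $C_0=4(4m)^m$.

**Lemma 1.** *Let $u:D\to Z$ have total excess $J$, and let $\lambda\ge1$ be an integer. In $O(N^m)$ time we can find a $(\Delta+\lambda)$-smooth solution that differs from $u$ at no more than $C_0J/\lambda$ columns.*

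*Proof.* A *segment* is a set of consecutive points on an axis-parallel line in $D$. Suppose that the points of a line have nonnegative weights of total $W$. Then the union of the segments $I$ of weight at least $c|I|$ has at most $2W/c$ points. Indeed, a minimal subfamily with the same union covers each point at most twice.

On each line in direction $p$, weight $x$ by the excess of $\{x,x+e_p\}$. Let $U_0$ be the union, over all directions, of the segments $I$ of weight at least $\lambda|I|/2$. Then $|U_0|\le4J/\lambda$. If $x\notin U_0$ and $y$ differs from $x$ only in coordinate $p$, then
$$|u_i(x)-u_i(y)|\le(\Delta_p+\lambda)|x_p-y_p|.\tag{1}$$
Let $U_{j+1}$ be the union of the segments that have at least half of their points in $U_j$. Then $U_j\subseteq U_{j+1}$ and $|U_{j+1}|\le4m|U_j|$. Hence $|U_m|\le C_0J/\lambda$.

Take $x,y\notin U_m$. We move them together, one coordinate at a time. Before step $p$, both points lie outside $U_{m-p+1}$. Consider the integers between $x_p$ and $y_p$, inclusive. Fewer than half of them, substituted for $x_p$, put $x$ into $U_{m-p}$, and the same holds for $y$. So some common value keeps both points outside $U_{m-p}$, and we move both points to it. After $m$ steps the points coincide. Applying (1) to every move gives, for the original points,
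$$|u_i(x)-u_i(y)|\le\rho(x,y):=\sum_p(\Delta_p+\lambda)|x_p-y_p|.$$

If $U_m=D$, return any constant solution. Otherwise let $z^*$ be the largest label, namely $N$ or $(N-\delta^l,N)$, and return
$$u_i'(x)=\min\Big\{z_i^*,\ \min_{y\notin U_m}\big(u_i(y)+\rho(x,y)\big)\Big\}.$$
This map is $(\Delta+\lambda)$-smooth and agrees with $u$ outside $U_m$. Its values lie in $Z$, because componentwise minima preserve the separation constraint. The sets $U_j$ are computed from prefix sums along lines, and $u'$ by two sweeps in each direction. ∎

A *block* of side $r$ is a set of lattice points $Q=a+[0,r]^m$. Write $Q^\circ=a+[0,r)^m$. For a facet $F$ of $Q$, let $F^\circ$ be its half-open version in the $m-1$ free coordinates. For $P:Q\to Z$, let $\Phi_Q(P)$ be the sum of $\varphi_x(P)$ over those $x\in D$ whose windows lie in $Q^\circ$.

Consider a grid of blocks of side $r\le N$ whose half-open parts cover $D$. Only $O(N^m/r)$ windows meet more than one half-open block. Thus every solution satisfies
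$$\Big\|N^m\Phi(S)-\sum_Q\Phi_Q(S|_Q)\Big\|_\infty=O(N^m/r).\tag{2}$$

Given maps $u_Q:Q\to Z$, define their *defect* as the sum of their total excesses plus the sum of $\|u_Q(y)-u_{Q'}(y)\|_1$ over all shared facets $F$ and all $y\in F^\circ$. The map that equals $u_Q$ on each $Q^\circ\cap D$ has total excess at most the defect. Lemma 1 with $\lambda=1$, together with (2), gives the following.

**Lemma 2.** *From maps $u_Q$ of defect $J$ we can compute in $O(N^m)$ time a $(\Delta+1)$-smooth solution $S'$ that exceeds $\Delta$ on $O(J)$ edges and satisfies*
$$\Big\|N^m\Phi(S')-\sum_Q\Phi_Q(u_Q)\Big\|_\infty=O(J+N^m/r).$$

### 2.2. Computing a cover for coupled-surfaces-bounded regions

Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$. Let $N_0=2^L$ be the least power of two greater than $N$. Let $M$ and $r_0$ be the least powers of two that are at least $\sqrt L/\eta$ and $1/\eta$, respectively.

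For a shift $\tau\in[0,N_0)^m$, the *root* is the block $\tau+[-N_0,N_0]^m$. We split it recursively into $2^m$ children until we reach *leaves* of side $r_0$. All these blocks lie in $X=[-N_0,2N_0)^m$.

We use the set $\mathcal T$ of shifts in which the $L$ binary digits of each coordinate have period $3\log_2M$. Then $|\mathcal T|\le M^{3m}$. For a uniform $\tau\in\mathcal T$, the coordinates are independent, and any $3\log_2M$ or fewer consecutive digits of a coordinate are uniformly distributed.

#### 2.2.1. Sketching a surface on the facets

Fix a $\Delta$-smooth solution $S$. Below, $\sigma$ ranges over powers of two. Define
$$\kappa_\sigma(z)=\sum_{i,p}|S_i(z+\sigma e_p)-2S_i(z)+S_i(z-\sigma e_p)|,\qquad A_\sigma(F)=\sigma^{m-1}\!\!\sum_{z\in F,\ z\equiv\tau\ (\mathrm{mod}\ \sigma)}\!\!\kappa_\sigma(z).$$

**Lemma 3.** *For each power of two $r$ there is a family $\mathcal F_r$ of $2^{O(M^{m-1})}$ functions on $[0,r]^{m-1}$, independent of $S$, with the following property. Let $F$ be a facet of a non-root block of side $r$. Let $u$ be a component of $S$ minus an integer, with $|u|\le(B+1)r$ on $F$. If $r\le M$, then $u|_F\in\mathcal F_r$. If $r>M$, then some $\psi\in\mathcal F_r$ satisfies*
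$$\sum_{y\in F}|u(y)-\psi(y)|=O\Big(r^m/M^2+\sum_{\sigma\le r/M}A_\sigma(F)\Big).$$
*The family can be listed in time $2^{O(M^{m-1})}$, and each member can be evaluated at a point in constant time.*

*Proof.* For $r\le M$, take all integer $B$-smooth functions bounded by $(B+1)r$ in absolute value.

Let $r>M$. Put $s=r/M$ and $K=(m-1)(M+1)^{m-1}$. A member of $\mathcal F_r$ is the multilinear interpolant, from the grid of spacing $s$, of an array $qA$. Here $q=2^jr/M^2\le4Bs$ for an integer $j\ge0$. The array $A$ is an integer array on $\{0,\dots,M\}^{m-1}$, with entries bounded by $(B+1)M^2+1$ in absolute value, whose axis-parallel second differences have total absolute value at most $3K$.

Such an array is determined by its entries on $\{0,1\}^{m-1}$ and its at most $K$ second differences. There are $2^{O(K)}$ integer vectors of length $K$ and $\ell_1$-norm at most $3K$. This gives the count and the enumeration.

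Given $u$, let $q$ be the least allowed value such that $Kq$ is at least the total absolute value of the second differences of $u$ on this grid. It exists because each second difference is at most $2Bs$. Obtain $A$ by rounding $u/q$ to the nearest integer. Rounding changes each second difference by at most $2$, so $A$ is allowed. Its contribution to the error is at most
$$(r+1)^{m-1}q=O\big(r^m/M^2+A_s(F)\big).$$

It remains to bound the interpolation error. Let $I_\sigma^p$ be linear interpolation at spacing $\sigma$ in the $p$-th direction of $F$, and put $I_\sigma=\prod_pI^p_\sigma$. Then
$$I_\sigma-I_{2\sigma}=\sum_p\Big(\prod_{i<p}I^i_{2\sigma}\Big)\big(I^p_\sigma-I^p_{2\sigma}\big)\Big(\prod_{i>p}I^i_\sigma\Big).$$
Applied to $u$, the $p$-th term is a combination of products of hat functions centered at distinct points of the $\sigma$-grid. Each coefficient is $-1/2$ times the second difference of step $\sigma$ in direction $p$ at the center. Each product sums to at most $(2\sigma)^{m-1}$ over $F$. Hence $\|I_\sigma u-I_{2\sigma}u\|_1=O(A_\sigma(F))$. Since $I_1u=u$, summing over $\sigma<s$ finishes the proof. ∎

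Put $b_\sigma=\sigma^{-1}\sum_{z\in X}\kappa_\sigma(z)$. Each $b_\sigma$ can be of order $N^m$, but not all of them at once.

**Lemma 4.** $\sum_{\sigma\le N_0}b_\sigma=O(N^m\sqrt L)$.

*Proof.* Let $f:\mathbb Z\to\mathbb Z$ be a component of $S$ on an axis-parallel line, and put $Y_\sigma=\sigma^{-2}\sum_z(f(z+\sigma)-f(z))^2$. Fewer than $N$ increments of $f$ are nonzero, so $Y_1=O(N)$. The parallelogram law gives
$$\sigma^{-2}\sum_z\big(f(z+\sigma)-2f(z)+f(z-\sigma)\big)^2=4(Y_\sigma-Y_{2\sigma}).$$
The sum over $\sigma$ telescopes to $O(N)$. Only $O(N^{m-1})$ lines meet $X$. Thus $\sum_\sigma b_\sigma$ is a sum of $O(LN^m)$ terms whose squares add up to $O(N^m)$. The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 5.** *For some $\tau\in\mathcal T$, the errors of Lemma 3, summed over all facets of all non-root blocks, are $O(\eta N^m)$.*

*Proof.* We average over $\tau$. Fix a side $r>M$ and put $\rho=\max\{1,r/M^3\}$. There are $O((N/r)^m)$ facets of this side, so the terms $r^m/M^2$ contribute $O(N^m/M^2)$. Since $\kappa_\sigma=O(\sigma)$, the terms with $\sigma<\rho$ contribute $O(N^m/M^3)$.

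Let $\rho\le\sigma\le r/M$, and consider the facets normal to direction $p$. A point counted in their sums $A_\sigma(F)$ satisfies $z_p\equiv\tau_p\pmod r$ and $z_i\equiv\tau_i\pmod\sigma$ for $i\ne p$. It is counted $O(1)$ times.

Partition $X$ into aligned cubes of side $\rho$. Each cube contains at most one point satisfying these congruences. By the digit property of $\mathcal T$, it contains one with probability $(\rho/r)(\rho/\sigma)^{m-1}$. Moreover, $\kappa_\sigma$ varies by $O(\rho-1)=O(r/M^3)$ within the cube. Therefore
$$\mathbb E\sum_FA_\sigma(F)=O\big(\sigma b_\sigma/r+N^m/M^3\big).$$
There are $O(\log M)$ such values of $\sigma$. Summing over $\sigma$ and $r$, and using $\sum_{r\ge M\sigma}\sigma/r\le2/M$, bounds the expected total by
$$O\Big(LN^m/M^2+M^{-1}\sum_\sigma b_\sigma\Big).$$
By Lemma 4 and the choice of $M$, this is $O(\eta N^m)$. ∎

#### 2.2.2. The dynamic program

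A *state* of a non-leaf block of side $r$ has three parts:

* an *anchor* $a=r\lfloor z/r\rfloor$ for some $z\in Z$, rounded componentwise;
* a *sketch* $a+(\psi_1,\psi_2)$ on each facet, with $\psi_1,\psi_2\in\mathcal F_r$ (the root has no sketches);
* an *estimate* in $[0,1]^t$ whose coordinates are multiples of $M^{-2}$.

A state of a leaf $Q$ is a $\Delta$-smooth map $P_Q:Q\to Z$. Its anchor is obtained from the label at the lowest corner of $Q$. Its sketches are its restrictions to the facets. Its estimate is $\Phi_Q(P_Q)/r_0^m$, rounded down to multiples of $M^{-2}$.

A *configuration* gives a state to every block, subject to two rules. The anchor of a block of side $r$ differs from those of its children by at most $(B+1)r$ in each component. Its estimate is the mean of their estimates, rounded down. Hence the root estimate determines $\sum_Q\Phi_Q(P_Q)$ up to $O(LN^m/M^2)=O(\eta N^m)$.

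The *penalty* of a configuration has one term for each facet $F$ of each block, except for facets on the boundary of the root. If $F$ is shared with a sibling, the term is the $\ell_1$-distance on $F^\circ$ between the two sketches. Otherwise it is the $\ell_1$-distance on $F^\circ$ to the sketch of the parent.

**Lemma 6.** *The defect of the leaf maps of a configuration is at most its penalty. For every $\Delta$-smooth $S$, there are a shift in $\mathcal T$ and a configuration of penalty $O(\eta N^m)$ whose leaf maps are the restrictions of $S$.*

*Proof.* Let $y$ lie on the half-open facet shared by two leaves. Follow the two chains of ancestors until they become siblings. By the triangle inequality, the disagreement of the leaves at $y$ is at most the sum of the penalty contributions at $y$ along these chains. Each contribution is used for only one point and one pair of leaves. This proves the first claim.

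For the second, take each anchor from the value of $S$ at the lowest corner of the block, and take the sketches of non-leaf blocks from Lemma 3. The estimates are then determined, and both rules hold. Comparing every sketch with $S$ bounds the penalty by a constant times the sum in Lemma 5. ∎

For each shift, we compute bottom-up the least penalty inside each block for each of its states. For each root estimate, we then recover a configuration of least penalty. If its penalty is within the bound of Lemma 6, we apply Lemma 2 to its leaf maps and output the result. Lemmas 2 and 6 and equation (2) show that the outputs form an $O(\eta)$-cover.

A block has at most $|Z|\,2^{O(M^{m-1})}$ states. Each state is compatible with $2^{O(M^{m-1})}$ tuples of child states, and each tuple is evaluated in $O(r^{m-1})$ time. We have $\sum_r(2N_0/r)^mr^{m-1}=O(N^m)$, and there are $M^{O(1)}$ shifts and root estimates. Since $M=O(\sqrt{\log N})$, we obtain the following theorem.

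**Theorem 1.** *For fixed $d\ge3,\Delta,w,t,\varepsilon$, an $\varepsilon$-cover for two coupled surfaces can be computed deterministically in time*
$$N^{d-1}\,|Z|\;2^{O((\log N)^{(d-2)/2})}.$$
*This is polynomial in $n$ for $d\le4$.*

### 2.3. Computing a cover for smooth lower-half regions

For one surface, the labels are linearly ordered, so blocks can coordinate their heights by choosing a common quantile. However, the quantile surface may switch rapidly between different candidate surfaces, and then its local costs bear no relation to theirs. We show that a nearby surface does have the right local costs.

#### 2.3.1. Rounding within one block

**Lemma 7.** *For every $\eta\in(0,1)$ there is an integer $r\ge1/\eta$ with the following property. Let $Q$ be a block of side $r$, and let $\pi$ be a distribution on $\Delta$-smooth maps $P:Q\to[1..N]$. Let $q_x:(0,1)\to[1..N]$ be the quantile function of $P(x)$. There is a randomized procedure that takes $\theta\in(0,1)$ and returns $u:Q\to[1..N]$, with each $u(x)$ in the support of $P(x)$, such that for uniform $\theta$:*

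(a) $\mathbb E|u(x)-q_x(\theta)|=O(\eta r)$ *for every $x\in Q$;*

(b) *the expected total excess of $u$ is $O(\eta r^m)$;*

(c) $\|\mathbb E\,\Phi_Q(u)-\mathbb E_\pi\Phi_Q(P)\|_\infty=O(\eta r^m)$.

*Proof.* Put $k=\lceil\eta^{-4}\rceil$, $K=\lceil k^2/\eta\rceil$, $r=\lceil4^K/\eta\rceil$ and $H=r/\eta$.

Represent $\pi$ as the law of $P^\theta$ for uniform $\theta$, ordered so that the height $b(\theta)$ of $P^\theta$ at the lowest corner of $Q$ is nondecreasing. Cut the real line into intervals of length $H$ at a uniformly random offset. Their preimages under $b$ are subintervals of $(0,1)$, which we call *strata*. The procedure is as follows.

1. Let $I$ be the stratum containing $\theta$. Let $\theta'\in(0,1)$ be the relative position of $\theta$ in $I$, and put $j=\lceil k\theta'\rceil$.
2. Draw $P_1,\dots,P_k$ independently from $\pi$ conditioned on $I$.
3. Draw $\ell$ uniformly from $\{2^{K+1},2^{K+2},\dots,2^{2K}\}$. Draw $\xi_1,\dots,\xi_k$ independently and uniformly from $[0,\ell]$.
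4. Call $P_i(x)+\xi_i$ the *key* of $i$ at $x$. Let $i(x)$ be the index with the $j$-th smallest key at $x$, and put $u(x)=P_{i(x)}(x)$.

*Proof of (a).* Let $\tilde q_x$ be obtained by rearranging $\theta\mapsto P^\theta(x)$ into nondecreasing order within each stratum. Since $|P^\theta(x)-b(\theta)|\le Br$ and $b$ is nondecreasing, both $q_x$ and $\tilde q_x$ are within $Br$ of $b$ almost everywhere.

Suppose that $b(\theta)$ is more than $2Br$ from every cut. Then $\tilde q_x(\theta)$ lies above all values from earlier strata and below all values from later strata. So $\tilde q_x(\theta)=q_x(\theta)$, apart from a null set. The supposition fails with probability $O(r/H)=O(\eta)$. Hence $\mathbb E|\tilde q_x(\theta)-q_x(\theta)|=O(\eta r)$.

Let $y$ be the $j$-th smallest of the numbers $P_i(x)$. It is their empirical quantile at $\theta'$. The $L_1$-distance between two quantile functions equals that between their distribution functions. Given $I$, the empirical and true distribution functions differ by at most $k^{-1/2}$ in expectation at every point, and they agree outside an interval of length $H+2Br$. Thus $\mathbb E|y-\tilde q_x(\theta)|=O(H/\sqrt k)=O(\eta r)$. Finally, $|u(x)-y|\le\ell\le\eta r$.

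*Proof of (b).* An edge $\{x,x'\}$ has no excess unless $i(x)=i$ and $i(x')=i'$ are distinct. In that case its excess is at most $A=|P_i(x)-P_{i'}(x)|$. The $j$-th smallest key is a $\Delta$-smooth function of $x$, so the keys of $i$ and $i'$ at $x$ then differ by at most $2B$.

Fix the samples and the pair $i,i'$. Given $\ell$, the last event has probability $O(1/\ell)$, and it is impossible unless $A\le\ell+2B=O(\ell)$. The sum of $A/\ell$ over such powers of two $\ell$ is $O(1)$. Averaging over the $K$ values of $\ell$ and summing over pairs bounds the expected excess of the edge by $O(k^2/K)=O(\eta)$.

*Proof of (c).* Given the stratum, the samples and the keys, the rank $j$ is uniform. So $i(x)$ is uniform, and $P_{i(x)}$ has law $\pi$. We have $\varphi_x(u)=\varphi_x(P_{i(x)})$ whenever $i(\cdot)$ is constant on the window of $x$. Otherwise two keys at $x$ differ by $O(1)$, which has probability $O(k^2/2^K)=O(\eta)$. ∎

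#### 2.3.2. The linear program

Let $\eta=h^{-2}$, where the integer $h$ is a sufficiently large constant times $1/\varepsilon$. Take $r$ from Lemma 7. Let $N'\le2N$ be the least multiple of $h^2r$ greater than $N$. Divide $[0,N']^m$ in three nested ways: into $h^m$ *sectors* of side $N'/h$, into *cells* of side $\eta N'$, and into blocks of side $r$.

A *guess* $G$ gives each cell a multiple of $\eta N'$ in $[0,N']$. We regard it as a function on columns, assigning each boundary column to one incident cell. There are only a constant number of guesses, and every $\Delta$-smooth solution is everywhere within $(B+1)\eta N'$ of one of them.

Fix a constant-size set of targets $v$ that comes within $\varepsilon/8$ of every point of $[0,1]^t$. For each guess $G$ and target $v$, we seek distributions $\pi_Q$, one for each block, such that:

* $\pi_Q$ is supported on $\Delta$-smooth maps $Q\to[1..N]$ that stay within $(B+1)\eta N'$ of $G$;
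* blocks that share a column induce the same distribution of its height;
* $\|N^{-m}\sum_Q\mathbb E_{\pi_Q}\Phi_Q-v\|_\infty\le\varepsilon/4$.

This is a linear program with $O(n)$ variables and constraints. By (2), each $\Delta$-smooth $S$ makes it feasible for some $G$ and some $v$ within $\varepsilon/8$ of $\Phi(S)$.

Given a feasible solution, draw an independent uniform $\theta$ for each sector. Apply Lemma 7 in every block, using the $\theta$ of its sector and otherwise independent random choices. Let $u_Q$ be the resulting maps.

**Lemma 8.** *The expected defect of the maps $u_Q$ is $O(N^m/h)$. So is the expected distance between $\sum_Q\Phi_Q(u_Q)$ and $\sum_Q\mathbb E_{\pi_Q}\Phi_Q$.*

*Proof.* By (b), the excesses contribute $O(\eta N^m)$ in expectation. Adjacent blocks of one sector have the same value $q_x(\theta)$ at a shared column. There are $O(N^m/r)$ such columns, so by (a) they contribute $O(\eta N^m)$. There are $O(hN^{m-1})$ columns on sector boundaries. At each of them both values are within $O(\eta N)$ of $G$, so they contribute $O(N^m/h)$ in total.

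The vector $\sum_Q\Phi_Q(u_Q)$ is a sum of $h^m$ independent terms, one per sector, each of size $O((N/h)^m)$. Each coordinate therefore has standard deviation $O(N^mh^{-m/2})=O(N^m/h)$. By (c), the mean is within $O(\eta N^m)$ of $\sum_Q\mathbb E_{\pi_Q}\Phi_Q$. ∎

Now apply Lemma 2. By Markov's inequality, with probability at least $1/2$ the result $S'$ exceeds $\Delta$ on at most $\varepsilon N^m$ edges and satisfies $\|\Phi(S')-v\|_\infty\le3\varepsilon/4$. We repeat the rounding $O(\log n)$ times for each feasible program and keep the results that pass both tests. Polynomially many random bits simulate the real-valued choices with negligible error. This proves the next theorem.

**Theorem 2.** *For fixed $d\ge3,\Delta,w,t,\varepsilon$, a randomized algorithm computes an $\varepsilon$-cover for one surface, with probability at least $1-1/n$, in time $O(n^c)$. The exponent $c$ is an absolute constant.*

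Choosing the best member of a sufficiently fine cover gives the application to ORD.

**Corollary 1.** *Let $\psi$ be a fixed Lipschitz function on $[0,1]^t$ that can be evaluated in constant time. Within the bounds of Theorems 1 and 2, we can find a $(\Delta+1)$-smooth solution $S'$, exceeding $\Delta$ on at most $\varepsilon N^m$ edges, such that $\psi(\Phi(S'))\ge\psi(\Phi(S))-\varepsilon$ for every $\Delta$-smooth $S$.*

For example, let $\beta(R)$ be a sum of one local term in $[-W,W]$ per column, and let $g(R)$ be any fixed positive Lipschitz function of $|R|/n$. Then $\beta(R)/g(R)$ can be maximized in this sense to within $\varepsilon WN^m$.

## 3. A Matching Lower Bound for Coupled-Surfaces-Bounded Regions

Lemma 4 suggests that a smooth surface has room for independent bumps of slope about $1/\sqrt L$ at each of $L$ scales. We use these bumps to encode the same constraint system at every scale. If the system is unsatisfiable, each scale removes a small fraction of the good columns, and the losses accumulate. In this section all hidden constants depend only on $d$, and the parameters $M$ and $L$ are chosen anew.

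### 3.1. A constraint system on a grid

We use two published results.

* **Short PCPs** (Dinur [9], including her degree reduction). A 3SAT formula of size $s$ can be converted in polynomial time into a system of binary constraints on $s'\le s\,(\log s)^{O(1)}$ variables, with bounded alphabet and bounded degree. If the formula is satisfiable, so is the system. Otherwise every assignment violates $\Omega(s')$ constraints.
* **Routing** (Alon, Chung and Graham [2]). Any permutation of tokens on the grid $[0,M_0)^{m-1}$ can be carried out in at most $2mM_0$ rounds, each of which swaps tokens along disjoint grid edges. The rounds can be found in polynomial time.

**Lemma 9.** *From a 3SAT formula of size $s$ we can compute in polynomial time an integer $M$, with $M^{m-1}\le s(\log s)^{O(1)}$, and a binary relation for each edge of the grid $[0,M)^m$. The alphabet $\Sigma=\{0,\dots,h-1\}$ has constant size. If the formula is satisfiable, some assignment satisfies all the relations. Otherwise every assignment violates $\Omega(M^{m-1})$ of them.*

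*Proof.* Place the variables of the PCP system at distinct points of $[0,M_0)^{m-1}$, where $M_0=\lceil(s')^{1/(m-1)}\rceil$. Put $M=2mM_0+1$. Split the constraints into $O(1)$ matchings, and route each matching as an involution. With the last coordinate as time, each token traces a grid path from the bottom to the top of $[0,M)^m$. Add the vertical path above each variable. Every grid point lies on $O(1)$ paths, and its symbol records one value for each of them.

We require that values be constant along paths and that paths with a common starting point start with equal values. At the end of a token's path, its value and that of the vertical path there must satisfy the corresponding constraint. Conditions at a single point are attached to an incident edge.

A satisfying assignment of the system meets all these conditions. Conversely, given any grid assignment, assign to each variable the initial value on its vertical path. A violated constraint forces a violated edge that meets its token's path or one of its two vertical paths. Each edge is charged by $O(1)$ constraints. ∎

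We repeat the grid system periodically over $\mathbb Z^m$, with no restriction on edges between different copies.

### 3.2. The construction

For a box $P=\prod_p[a_p,b_p]$ with integer corners, define the bump
$$\chi_P(y)=\prod_p\max\{0,\min\{1,\ y_p-a_p+1,\ b_p+1-y_p\}\}.$$
It equals $1$ on $P$ and is multilinear on every unit lattice cube. For $c\in\mathbb Z^m$ and $1\le p\le m$, define the *vertex box* and the *edge box*
$$P_c=10c+[1,9]^m,\qquad P_{c,p}=10c+\{y:\ y_p\in[8,12],\ y_i\in[4,6]\text{ for }i\ne p\}.$$
At each point, at most one vertex bump and at most one edge bump is positive. The box $P_{c,p}$ overlaps each of $P_c$ and $P_{c+e_p}$ in at least one unit cube. The first surface will carry the vertex bumps, and the second the edge bumps.

Choose a small rational $c_1>0$, then a large integer $C_1$, and then a large $C_2$, all depending only on $d$. Put
$$L=(C_1M)^2,\qquad \nu=c_1/\sqrt L,\qquad \omega=1/(24mL).$$
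Let $T$ be the least multiple of $10M$ with
$$T\ge C_2LM/(\nu\omega^m).\tag{3}$$
Put $\ell_j=T^j$ and $N=T^{L+1}$. Then $T=M^{O(1)}$ and $\log N=O(M^2\log M)$. We index the columns by $D=[0,N)^m$ and set $\delta^l=1$, $\delta^u=N$.

For $1\le j\le L$, let
$$b_{1j}(x)=\sum_c\chi_{P_c}(x/\ell_j),\qquad b_{2j}(x)=\sum_{c,p}\chi_{P_{c,p}}(x/\ell_j).$$
Call $x$ *regular* if every $x_p/\ell_j$, for $1\le j\le L$, is at distance at least $\omega$ from the integers. At least a fraction $1-3mL\omega=7/8$ of the columns are regular. At a regular column, each $b_{ij}(x)$ is either zero or at least $\omega^m$. In the second case we call $(i,j)$ *active* at $x$.

Put $o_1=1$ and $o_2=N/2$. A label $(z_1,z_2)$ is *valid* at $x$ if $x$ is regular and there are symbols $\sigma_{ij}\in\Sigma$ such that:

(i) $\big|z_i-o_i-\nu\sum_{j=1}^L\ell_j\sigma_{ij}b_{ij}(x)\big|\le1$ for $i=1,2$;

(ii) $\sigma_{2j}=\sigma_{1j}$ whenever $x/\ell_j\in P_{c,p}\cap P_c$;

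(iii) $(\sigma_{2j},\sigma_{1j})$ satisfies the relation of the edge $(c,c+e_p)$ whenever $x/\ell_j\in P_{c,p}\cap P_{c+e_p}$.

Let $\varphi_x(S)$ be $1$ if $S(x)$ is valid at $x$, and $0$ otherwise. Thus $w=0$ and $t=1$. Trying all $h^{2L}$ choices of symbols builds the whole cost table in time $N^{O(1)}$.

**Lemma 10.** *If the formula is satisfiable, some $2$-smooth solution has $\Phi\ge3/4$.*

*Proof.* Let $\sigma^*$ be a periodic satisfying assignment, and put
$$u_{1j}(x)=\nu\ell_j\sum_c\sigma^*(c)\chi_{P_c}(x/\ell_j),\qquad u_{2j}(x)=\nu\ell_j\sum_{c,p}\sigma^*(c)\chi_{P_{c,p}}(x/\ell_j).$$
We have $0\le\sum_ju_{ij}\le N/4$. So $u_i=o_i+\lfloor\sum_ju_{ij}\rfloor$ defines a solution, and it is valid at every regular column.

Fix $i$ and $p$, and let $g_j(x)=u_{ij}(x+e_p)-u_{ij}(x)$. Then $|g_j|\le h\nu$. Let $j<j'$, and consider an aligned segment of $\ell_{j'}$ points in direction $p$. On it, $g_{j'}$ is constant. The function $g_j$ sums to zero there, since $u_{ij}$ has period $10M\ell_j$, which divides $\ell_{j'}$. Thus the $g_j$ are orthogonal, and $g=\sum_jg_j$ satisfies
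$$\sum_{x\in D}g(x)^2\le Lh^2\nu^2N^m=h^2c_1^2N^m.\tag{4}$$

The corresponding increment of $u_i$ is at most $\lceil|g|\rceil\le1+g^2$ in absolute value. With respect to $\Delta=1$, the total excess of $u$ is therefore at most $2mh^2c_1^2N^m$. For small $c_1$, Lemma 1 gives a $2$-smooth solution that differs from $u$ on at most $N^m/8$ columns. ∎

### 3.3. The unsatisfiable case

Fix a $3$-smooth solution $S$, and let $V$ be the set of columns at which it is valid. For $0\le j\le L$, a *$j$-cube* is an aligned half-open cube of side $10M\ell_j$. These cubes give nested partitions of $D$. A cube is *empty* if it misses $V$.

For $j'\ge j$, each $(j-1)$-cube lies within one aligned cube of side $\ell_{j'}$. Hence its regular columns all have the same active pairs $(i,j')$.

**Lemma 11.** *If $x,y\in V$ lie in the same $(j-1)$-cube, then any symbols witnessing their validity agree at every active pair $(i,j')$ with $j'\ge j$.*

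*Proof.* Otherwise fix $i$, and take the largest $j'\ge j$ at which active symbols differ. Subtract condition (i) at $y$ from condition (i) at $x$. Note that $\|x-y\|_1=O(M\ell_{j'-1})$.

The difference of the symbols at scale $j'$ contributes at least $\nu\omega^m\ell_{j'}$ in absolute value. The variation of the bumps at scales $j'$ and above contributes $O(L\|x-y\|_1)$. The lower scales and the tolerance in (i) contribute $O(\ell_{j'-1})$. Finally, $|S_i(x)-S_i(y)|\le3\|x-y\|_1$. So $\nu\omega^m\ell_{j'}=O(LM\ell_{j'-1})$, which contradicts (3). ∎

Thus each nonempty $(j-1)$-cube has well-defined active symbols at scales $j$ and above.

**Lemma 12.** *Suppose that the formula is unsatisfiable. For $1\le j\le L$, a fraction $\Omega(\nu/M)$ of the $(j-1)$-cubes in each $j$-cube are empty. The hidden constant does not depend on $c_1,C_1,C_2$.*

*Proof.* Let $Q$ be a nonempty $j$-cube, and let $U$ be the union of its nonempty $(j-1)$-cubes. Using the symbols of $Q$ at the scales above $j$, define on $Q$
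$$v_i=o_i+\nu\sum_{j'>j}\ell_{j'}\sigma_{ij'}b_{ij'},\qquad f_i=S_i-v_i.$$
The function $v_i$ is multilinear on $Q$. Its first derivatives are $O(L)$ and its second derivatives are $O(1/\ell_{j+1})$. So each first derivative varies by $O(M/T)\le1$ over $Q$.

Let $x\in U$, and let $\sigma_{ij}$ be the symbol of its $(j-1)$-cube, chosen arbitrarily if $(i,j)$ is inactive. Comparing $x$ with a column of $V$ in that cube, and using (i) and (3), gives
$$|f_i(x)-\nu\ell_j\sigma_{ij}b_{ij}(x)|=O(LM\ell_{j-1})\le\nu\ell_j/4.\tag{5}$$

*Case 1: some first derivative of some $v_i$ has absolute value at least $5$ somewhere in $Q$.* Then it has constant sign and absolute value at least $4$ throughout $Q$. Along every line in that direction, $f_i$ is monotone and changes by at least $1$ per step. By (5), $|f_i|\le h\nu\ell_j$ on $U$. So at most $2h\nu\ell_j+1$ of the $10M\ell_j$ points of each such line lie in $U$. At least half of $Q$ is then outside $U$.

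*Case 2: all first derivatives have absolute value less than $5$.* Then $f_1$ and $f_2$ are $8$-smooth on $Q$. The cube $Q$ contains all vertex and edge boxes of one copy of the grid system, scaled by $\ell_j$. We take these boxes half-open, so that they are unions of $(j-1)$-cubes.

Let $P$ be such a box, and let $\zeta$ be the fraction of $P$ outside $U$. The relevant $b_{ij}$ equals $1$ on $P$, so every point of $P\cap U$ carries a symbol. By (5), points with different symbols are at $\ell_1$-distance at least $\nu\ell_j/16$. Every lattice path in $P$ between two such points therefore has at least $\nu\ell_j/32$ points outside $U$.

Choose $x,y\in P$ independently and uniformly, and join them by changing the coordinates one at a time. Each of the $m$ segments lies on a uniformly random line of $P$ in its direction. So the path has at most $8m\ell_j\zeta$ points outside $U$ in expectation. Consequently, $x$ and $y$ lie in $U$ and carry the same symbol with probability at least
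$$1-2\zeta-256m\zeta/\nu.$$
The most frequent symbol occupies at least this fraction of $P$.

Call $P$ *sound* if $\zeta<\nu/(516\,m\,8^m)$. Since $|P|\le(8\ell_j)^m$, one symbol then occupies all of $P$ except fewer than $\ell_j^m/2$ points. Assign this symbol to $c$ if the box of $c$ is sound, and assign any symbol otherwise.

Suppose that the boxes of $c$, of $c+e_p$ and of the edge between them are all sound. Each of the two overlaps has at least $\ell_j^m$ points, so it contains a point carrying the most frequent symbols of both boxes. The $(j-1)$-cube of that point lies in the overlap and contains a column of $V$ with the same symbols. Conditions (ii) and (iii) show that the edge is satisfied.

By Lemma 9, $\Omega(M^{m-1})$ boxes are therefore unsound. Each contains $\Omega(\nu\ell_j^m)$ points outside $U$, and each point lies in at most two boxes. Dividing by $|Q|=(10M\ell_j)^m$ proves the lemma. ∎

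Applying Lemma 12 for $j=L,L-1,\dots,1$ gives
$$\Phi(S)\le\big(1-\Omega(\nu/M)\big)^L\le\exp(-\Omega(c_1C_1))\le1/4$$
when $C_1$ is large. Also, $\log N=O(M^2\log M)\le s^{2/(d-2)}(\log s)^{O(1)}$. This proves the following theorem.

**Theorem 3.** *Fix $d\ge3$. A 3SAT formula of size $s$ can be converted, in time polynomial in $s$ and $N$, into an instance with two coupled surfaces, $w=0$, $t=1$, costs in $\{0,1\}$ and $\log N\le s^{2/(d-2)}(\log s)^{O(1)}$, such that:*

* *if the formula is satisfiable, some $2$-smooth solution has $\Phi\ge3/4$;*
* *otherwise every $3$-smooth solution has $\Phi\le1/4$.*

*Consequently, let $d\ge5$, $1\le\gamma<(d-2)/2$ and $\varepsilon<1/2$. An algorithm that computes $\varepsilon$-covers for two surfaces with $\Delta=2$ in time $2^{O((\log n)^\gamma)}$ would decide 3SAT in time $2^{s^{2\gamma/(d-2)+o(1)}}$, contrary to (H).*

For instance, a polynomial-time algorithm for $d=5$ would decide 3SAT in time $2^{s^{2/3+o(1)}}$. Polynomial-time algorithms for all $d$ would decide it in time $2^{O(s^\delta)}$ for every $\delta>0$.

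## 4. Energies without a Hard Smoothness Constraint

Smoothness is often imposed by a penalty. Let $w\ge1$, and let $G_x(S)$ be the sum of the squared increments of the components of $S$ over the edges in the window of $x$. Consider an energy $E(S)=N^{-m}\sum_xe_x(S)$, where $e_x$ depends only on the window of $x$. It has *quadratic growth* if, for a fixed constant $A$,
$$(1+G_x)/A\le e_x\le A(1+G_x).$$
An example is the sum of an arbitrary image term in $[1,2]$, the squared slopes and the squared second differences. We minimize $E$ over all maps $D\to Z$.

**Theorem 4.** *Fix $d\ge3,w,A,\varepsilon$. An energy of quadratic growth can be minimized within a factor $1+\varepsilon$ in the time of Theorem 1 for two surfaces, and in randomized polynomial time for one surface. For $d\ge5$, $w=1$ and a suitable $A$, hypothesis (H) excludes every factor below $7/5$ for two surfaces in time $2^{O((\log n)^\gamma)}$ with $\gamma<(d-2)/2$.*

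*Proof.* Let $S$ be optimal. Comparison with a constant solution shows that its squared increments sum to $O(N^m)$. For a power of two $\lambda$, let $J_\lambda$ be its total excess with respect to $\Delta=\lambda$. An increment of size $g$ contributes at most $g\sum_{\lambda<g}\lambda\le2g^2$ to $\sum_\lambda\lambda J_\lambda$. So for any $\eta>0$, one of the first $\lceil1/\eta\rceil$ powers of two has $\lambda J_\lambda=O(\eta N^m)$.

Lemma 1 makes $S$ into a $2\lambda$-smooth solution by changing $O(J_\lambda/\lambda)$ columns. Each change affects $O(1)$ terms, and each affected term becomes $O(\lambda^2)$. Thus $E$ increases by $O(\eta)$.

Take $\Delta=2^{\lceil1/\eta\rceil}$. On $(\Delta+1)$-smooth solutions, every $e_x$ is bounded by a constant $W$. Compute an $(\eta/W)$-cover for $\varphi_x=\min\{1,e_x/W\}$. Its best member has energy at most $E(S)+O(\eta)$. Since $E\ge1/A$, a small $\eta$ gives the factor $1+\varepsilon$.

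For the lower bound, take the instance of Section 3 and put $e_x=2-\varphi_x+C_0G_x$. Suppose that the formula is unsatisfiable, and let the squared increments of a solution $S$ sum to $YN^m$. By Lemma 1, $S$ differs from a $2$-smooth solution on at most $C_0YN^m$ columns. So $\Phi(S)\le1/4+C_0Y$, and $E(S)\ge7/4$.

Suppose that the formula is satisfiable. In the proof of Lemma 10, use $u_i=o_i+\lfloor\xi+\sum_ju_{ij}\rfloor$ with $\xi$ uniform in $[0,1)$. This solution is still valid at every regular column. An increment $g$ before rounding has expected square at most $g^2+|g|$ after rounding. By (4) and the Cauchy–Schwarz inequality, some $\xi$ gives $E(u)\le9/8+O(c_1)$. This is at most $5/4$ for small $c_1$, so the two cases differ by a factor of at least $7/5$. ∎

## 5. Conclusion

We have classified the complexity of approximate region detection with arbitrary bounded local costs and Lipschitz objectives, allowing one unit of slack in the smoothness constraint. One surface can be handled in randomized polynomial time in every fixed dimension. Two coupled surfaces can be handled in polynomial time up to dimension four and, under (H), no further. Both bounds for two surfaces come from the orthogonality of a surface's slopes at different scales. It makes boundary sketches of resolution $\sqrt{\log N}$ sufficient, and it leaves room to encode a constraint grid of nearly that side length.

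Two questions remain. We do not know whether the extra unit of slope can be avoided under a hard smoothness constraint. Also, the constant in Theorem 2 is doubly exponential in a power of $1/\varepsilon$, and a much smaller one would be needed for real images.
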